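# Tight Bounds for Matching Oracle Data-Integration Weights under Sequential Assignment in Gaussian Strata

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2025) combine experimental and historical controls through a context-dependent weight, and aim to match the mean squared error (MSE) of the best such weight. We determine how closely any method can do this, including methods that choose sequentially which contexts receive the control. Our model has $K$ equally likely contexts and Gaussian rewards with known variances, and the oracle uses a balanced design.

Let $m$ be the factor by which unbiased historical data would reduce the MSE. Let $D\ge1$ be the smaller of the relative precision of the historical data and the factor by which a context may be oversampled. For shifts of one sign, the best worst-case ratio to the oracle MSE is, up to universal constants,

$$\min\Big\{m,\ \log(eKm)+\sqrt{\tfrac KD\,\log\big(e+\tfrac{Dm^2}{K}\big)}\Big\}.$$

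The lower bound holds for all sequential designs and estimators. An explicit procedure attains it when there are at least a constant times $\log^2(em)$ controls per context on average. If the shift may change sign and $K\ge2$, the best ratio is exactly $m$, which is attained by ignoring the historical data.

## 1 Introduction

Historical controls can sharpen an A/B test, but their mean rewards may differ from those in the experiment. Wu et al. [1] call this difference the posterior shift. They give each context its own weight on the two datasets and learn the weights by minimizing an upper confidence bound on the MSE. In five scenarios, they give conditions under which the result has the *oracle property*: its MSE is asymptotically that of the best weight.

These guarantees leave open the case where historical data help most. The proof for small shifts assumes that treatment-arm noise dominates control-arm noise [1, Assumption 8]. Under that assumption, ignoring the historical data also gives the oracle property. We ask what remains possible when the potential gain $m$ is large, as with a small holdout group, and the guarantee must hold for shifts of every size.

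A limit on estimation alone would not settle this question. An experimenter can also move controls toward contexts where the historical data look wrong. We therefore optimize over both the estimator and the assignment rule.

**Theoretically**, we find the optimal ratio to the oracle up to constants for all values of the parameters. Our main result concerns shifts of one sign, as does Corollary 4 of [1]. Sequential assignment in effect divides the number of contexts by $D$, until a logarithmic cost takes over. Even with unrestricted oversampling, noise in the historical data limits the benefit. Table 1 lists some consequences.

**Methodologically**, we attain the bound with a weighted estimator of the form used in [1]. Each context is examined to a random precision, and a detected shift receives an inverse-probability weight, which can exceed one. The guarantee holds at every shift of one sign, with no sparsity or separation condition.

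Table 1: Optimal worst-case ratio to the oracle MSE under Assumptions 1 and 2. The first three rows hold up to constants. Notation is defined in Section 3.1.

| Shift | Setting | Optimal ratio |
|---|---|---|
| One sign | Balanced design | $\min\{m,\ \log(em)+\sqrt{K\log(e+m^2/K)}\}$ |
| One sign | Sequential, $D\ge K$ | $\min\{m,\ \log(eKm)\}$ |
| One sign | Sequential, $\kappa=\infty$, $v=0$, worst $\delta\in[1,K]$ | $K^{1/3}$ |
| Any signs | Any $\kappa$, $K\ge2$ | exactly $m$ |

## 2 Related work

**Data integration.** Li et al. [2] learn a constant weight pessimistically, and [1] extends this to context-dependent weights. With a single possibly biased estimator, a logarithmic cost of adaptation is classical [3, 4]. Armstrong, Kline and Sun [5] compute optimally adaptive estimators for a ratio criterion closely related to ours. Chen, Zhang and Ye [6] give minimax rates for combining experimental and observational data. Chakraborty and Maity [7] study the cost of adaptation with several sources. These works treat the data as given. Epanomeritakis and Viviano [8] also optimize the design, which they choose before the experiment.

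**Sparse linear functionals.** Collier, Comminges and Tsybakov [9] show that the sum of a $k$-sparse Gaussian mean vector in $\mathbb R^K$ has minimax risk of order $k^2\log(1+K/k^2)$. With Verzelen [10], they find the optimal rate for unknown $k$. This is the closest work for fixed designs. The square root in the first row of Table 1 reflects the same phenomenon, and we use that row mainly as a benchmark. Our contribution is the tight bound for sequential designs with noisy historical data.

**Adaptive sampling.** Sequential sampling improves sparse detection and support recovery [11, 12]. It does not improve the worst-case rate for estimating the mean of a population of arms [13]. The closest sequential result is that of Lee and Valiant [14], who estimate the fraction of positive coins when the two coin types are separated by a known gap. Our shifts have no gap, their sizes matter, and they are measured against a noisy baseline.

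We borrow several techniques. The early-stopping majority test and the context-by-context accounting of information follow ideas in [14]. Reweighting a randomly truncated search is as in [15], and dividing effort across scales goes back to [16]. The lower bounds use the constrained-risk idea of [4], sparse mixtures as in [9, 10], and the van Trees argument [17].

## 3 Sequential data integration

### 3.1 The model and the oracle

There are $K$ equally likely contexts and a budget of $n$ control observations, with $n/K$ an integer. Let $\theta_s$ be the mean control reward in context $s$, and let $b_s$ be the posterior shift. Let $\vartheta$ be the sum over contexts of the mean treatment rewards. The target $\tau=\vartheta-\sum_s\theta_s$ is $K$ times the average treatment effect.

**Assumption 1** (Gaussian strata). *Control rewards in context $s$ are $N(\theta_s,n/K)$. We also observe historical means $H_s\sim N(\theta_s+b_s,1/\delta)$ and a treatment-arm statistic $\widehat\vartheta\sim N(\vartheta,v)$. All errors are independent, and $\delta\in[1,\infty)$ and $v\ge0$ are known.*

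The value $n/K$ only fixes the unit of reward. We say that $tn/K$ control observations have *depth* $t$, so their average has variance $1/t$. If the two datasets have equal reward variances, $\delta$ is the historical sample size divided by $n$. The case $v=0$ is evaluation of the control policy alone.

A *procedure* sees $H$ and $\widehat\vartheta$, chooses the context of each control observation from the past data, and outputs $\widehat\tau$. It may randomize. Its total depth is at most $K$, and its depth in each context is at most a given cap $\kappa\in[1,\infty]$. The choice $\kappa=1$ is equivalent to the balanced design, in which every context has depth one.

Under the balanced design, with control means $\bar R_s$, the weighted estimator of [1] is

$$\widehat\tau(w)=\widehat\vartheta-\sum_s\{w_s\bar R_s+(1-w_s)H_s\}.\tag{1}$$

The best weight has MSE

$$\mathrm{MSE}^*(b)=\min_{w\in[0,1]^K}\Big\{v+\sum_sw_s^2+\frac1\delta\sum_s(1-w_s)^2+\Big(\sum_s(1-w_s)b_s\Big)^2\Big\}.$$

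Its smallest value is $R_0=\mathrm{MSE}^*(0)=v+K/(1+\delta)$. The experimental-data-only (EDO) estimator takes $w\equiv1$ and has MSE $v+K$. Put

$$m=\frac{v+K}{R_0},\qquad D=\min\{\delta,\kappa\},\qquad \rho=\log(eKm)+\sqrt{\frac KD\log\Big(e+\frac{Dm^2}K\Big)}.$$

Call $b$ *one-signed* if $b\ge0$ or $b\le0$ coordinatewise. The quantity we study is the *price*

$$\mathcal P=\inf_{\text{procedures}}\ \sup_{\vartheta,\ \theta,\ \text{one-signed }b}\ \frac{\mathbb E(\widehat\tau-\tau)^2}{\mathrm{MSE}^*(b)}.$$

EDO shows that $\mathcal P\le m$. Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

### 3.2 A sequential procedure

If $m\le2\rho$, use EDO. Otherwise set

$$L=\lceil\log(m/\rho)\rceil,\qquad h=32\rho/\sqrt K,\qquad a_j=2^jh,\qquad J=\min\{j\ge0:a_j\ge1\}.$$

Let $p_J=1$ and $p_j=\max\{h^2,a_j^2/J\}$ for $0\le j<J$. These numbers are nondecreasing in $j$.

The description below uses an independent copy $H'$ of $H$ and exceeds the depth limits by a constant factor. Appendix A removes both conveniences. Every batch consists of new observations, and $C_1,C_2$ are large universal constants.

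**Step 1: screen for a widespread shift.** Let $t=\lceil L/h^2\rceil$ and $u=th^2$. Split the contexts into $G=\lceil K/t\rceil$ groups of size $t$, padding the last with simulated unshifted contexts. From each group $g$, choose a context $s$ uniformly and take a batch of depth $t$. Let $z_g$ be $H'_s$ minus the batch mean, divided by $(1/t+1/\delta)^{1/2}$. With $\xi\sim N(0,1)$, raise an *alarm* if

$$S=\sum_g\{\min(z_g^2,u)-\mathbb E\min(\xi^2,u)\}>C_1\rho .$$

**Step 2: learn the weights.** *Test $j$* on context $s$ has up to $L+j$ rounds. Each round takes a batch of depth $256/a_j^2$, and is a *hit* if its mean differs from $H_s$ by more than $a_j/2$. The test *fails* as soon as hits make up at most half of the completed rounds. It *succeeds* if it survives all rounds.

For each context, draw $U_s$ uniformly from $[0,1]$. Run tests $j=J,J-1,\dots,0$ in this order for as long as $U_s\le p_j$, and stop at the first success.

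- If test $j$ succeeds, set $\widehat w_s=1/p_j$ and let $\bar R_s$ be the mean of a new batch of depth $1/p_j$.
- If no test succeeds, set $\widehat w_s=0$.

*Abort* this step if its total depth would exceed $C_2K$.

**Step 3: trim one weight.** Among the contexts with a success at some $j<J$, if there are any, find one that maximizes $\widehat w_s|H_s-\bar R_s|$. Reset its weight to zero.

**Step 4: estimate.** After an alarm or an abort, output EDO computed from new batches of depth one. Otherwise output $\widehat\tau(\widehat w)$ from (1).

Small shifts are expensive to find, so Step 2 looks for them in few contexts and extrapolates. Step 3 prevents an isolated discovery from inflating the MSE. Step 1 guards against many shifts that are each too small for Step 2.

## 4 Statistical properties and comparisons

**Theorem 1** (Lower bound for all procedures). *Under Assumption 1, $\mathcal P\gtrsim\min\{m,\rho\}$.*

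The upper bound needs enough observations to form the batches.

**Assumption 2** (Sample size). *$n/K\ge C_0\log^2(em)$, for a sufficiently large universal constant $C_0$.*

**Theorem 2** (Oracle inequality). *Under Assumptions 1 and 2, the procedure of Section 3.2, implemented as in Appendix A, always respects both depth limits. For every $\vartheta$, $\theta$ and $b\in\mathbb R^K$,*

$$\mathbb E(\widehat\tau-\tau)^2\lesssim\min\{m,\rho\}\,\mathrm{MSE}^*(|b|),$$

*where $|b|=(|b_s|)_s$. Since $\mathrm{MSE}^*(|b|)=\mathrm{MSE}^*(b)$ for one-signed $b$, it follows that $\mathcal P\asymp\min\{m,\rho\}$.*

The rate reflects three obstacles:

- A constant shift near the detection limit costs $\log m$.
- Shifts spread over many magnitudes force the design to divide its budget, which costs $\log K$.
- Shifts of size $D^{-1/2}$ cannot be reliably located, however the controls are assigned. They produce the square-root term.

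The following corollaries hold under Assumptions 1 and 2.

**Corollary 1** (When borrowing improves the worst case). *Along any sequence of problems, $\mathcal P$ is bounded if and only if $m$ is bounded. Moreover, $\mathcal P/m\to0$ if and only if $m/\log(eK)\to\infty$ and $Dm^2/K\to\infty$.*

**Corollary 2** (Balanced and sequential designs). *If $\kappa=1$, then*

$$\mathcal P\asymp\min\{m,\ \log(em)+\sqrt{K\log(e+m^2/K)}\}.$$

*If $D\ge K$, then $\mathcal P\asymp\min\{m,\log(eKm)\}$.*

**Corollary 3** (A cube-root transition). *Let $v=0$ and $\kappa=\infty$. Then $\mathcal P\asymp m$ for $\delta\le K^{1/3}$, and $\mathcal P/m\to0$ when $\delta/K^{1/3}\to\infty$. The supremum of $\mathcal P$ over $1\le\delta\le K$ has order $K^{1/3}$.*

To compare methods, take $m=K\ge2$ and $\delta\ge K$.

- **EDO** has worst-case ratio $K$.
- **Every estimator under the balanced design**, including the pessimistic estimator of [1], has ratio $\gtrsim\sqrt{K\log K}$.
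- **The sequential procedure** with $\kappa\ge K$ has ratio of order $\log K$. A single context with the same $m$ already costs this much.

The sign restriction in the definition of $\mathcal P$ cannot be removed.

**Proposition 1** (Shifts of both signs). *Under Assumption 1, let $K\ge2$ and take the supremum over all $b\in\mathbb R^K$. Then the price equals $m$ for every $\kappa$.*

## Discussion

A uniform oracle guarantee is impossible, even up to a constant, once the potential gain from historical data is unbounded. How close one can come depends on the design. With ample historical data and freedom to oversample, sequential assignment reduces the cost of $K$ separate weights from a power of $K$ to a logarithm. We do not know the sharp constants, or how many rounds of reassignment are needed.

# Appendix

## A Implementation details

Assume $m>2\rho$. The tuning parameters satisfy

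$$e^{-L}\le\rho/m,\qquad 1\le L\le\rho,\qquad J\le\rho,\qquad 512L/D\le h^2\lesssim\log^2(em).\tag{2}$$

For the lower bound on $h^2$, put $y=\sqrt{K/D}\le\rho$. Then $L\le1+\log(m/y)\le2\log(e+m^2/y^2)$, so $y^2L\le2\rho^2$. The other bounds follow directly from the definitions.

The steps use total depth $O(K)$. In one context they use depth at most

$$t+\sum_j256(L+j)/a_j^2+\max(1,h^{-2})+1\lesssim1+L/h^2\lesssim D.$$

Let $C_3\ge1$ be a universal constant such that these depths are at most $C_3K$ and $C_3D$.

Divide all rewards by $\sqrt{2C_3}$ and run the steps in the new units, keeping all tuning parameters. A batch mean with variance $1/x$ now needs $xn/(2C_3K)$ observations. Every batch has $x\gtrsim1/\log^2(em)$, so this number is at least one by Assumption 2. Round it up, which at most doubles it, and add independent Gaussian noise to restore the exact variance. Both original limits are then met.

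In the new units, the historical means have variance at most $1/(2\delta)$. Add noise to make it equal to $1/(2\delta)$. Adding and subtracting one further $N(0,1/(2\delta))$ variable gives independent copies $H_s,H_s'$ with variance $1/\delta$. Finally, convert the estimate of $\sum_s\theta_s$ back to the original units. This multiplies its MSE by $2C_3$.

## B Proofs of the theorems and corollaries

### B.1 Supporting lemmas

Let $\|b\|_0$ be the number of nonzero coordinates of $b$, and define

$$R(b)=\frac Km+\min_{A\subseteq\{1,\dots,K\}}\Big\{|A|+\Big(\sum_{s\notin A}|b_s|\Big)^2\Big\}.$$

**Lemma 1** (Size of the oracle MSE). *If $m\ge2$, then $m\le2\delta$, $K/m\le R_0\le2K/m$, and*

$$R(b)\le5\,\mathrm{MSE}^*(|b|),\qquad \mathrm{MSE}^*(b)\le4K/m+\|b\|_0.$$

*Proof.* We have $m\le1+\delta$ and $K\le mR_0=v+K\le R_0+K$, which give the first claims.

For any $w$, let $A=\{s:w_s\ge1/2\}$. The MSE of $w$ at $|b|$ is at least $\frac14\{|A|+(\sum_{s\notin A}|b_s|)^2\}$. It is also at least $R_0\ge K/m$. This bounds $R(b)$.

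For the last claim, take $w_s=1\{b_s\ne0\}$ and use $v+K/\delta\le2R_0$. ∎

**Lemma 2** (Gaussian priors). *Suppose that, given $H$, the $\theta_s$ are independent Gaussians with variance $1/\pi_0$. Let $\vartheta\sim N(0,V)$ independently. Then every procedure has Bayes risk at least $vV/(v+V)+K/(\pi_0+1)$.*

*Proof.* The assignment rule cancels from the posterior. If the final depths are $t_s$, the posterior variance of $\tau$ is $vV/(v+V)+\sum_s(\pi_0+t_s)^{-1}$. Apply convexity and $\sum_st_s\le K$. ∎

### B.2 Proof of Theorem 1

Fix a procedure with worst-case ratio $\varrho<\infty$. Take $b=0$ and independent $\theta_s\sim N(0,V)$ in Lemma 2, so that $\pi_0=\delta+1/V$. Letting $V\to\infty$ gives $\varrho\ge1$. We may therefore assume $m\ge2$. Put $\lambda=10\varrho$.

**Reduction to Brownian motions.** Fix $b\ge0$ and $\vartheta=0$. Draw independent $H_s\sim N(0,2/\delta)$ and $\zeta_s\sim N(0,1/(2\delta))$, and set $\theta_s=H_s/2-\zeta_s-b_s$. The error $H_s-\theta_s-b_s=H_s/2+\zeta_s$ is $N(0,1/\delta)$ and independent of $\theta_s$. This construction is therefore a prior within our model.

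Consider the cumulative sums of $H_s/2$ minus the rewards, multiplied by $K/n$. On the depth scale they are values of $Z_s(x)=(b_s+\zeta_s)x+W_s(x)$, where the $W_s$ are independent standard Brownian motions. Define

$$g(x)=\Big(\frac1x+\frac1{2\delta}\Big)^{-1},\qquad Y_s(g(x))=\frac{g(x)}xZ_s(x).$$

The variable $Y_s(g(x))$ has mean $b_sg(x)$. For $x\le x'$, its covariance with $Y_s(g(x'))$ is $g(x)g(x')\{1/(2\delta)+1/x'\}=g(x)$. So the $Y_s$ are independent Brownian motions with drifts $b_s$, and they are independent of $H$.

The procedure observes $Y_s$ at grid points up to a final time $T_s$. Since $g(x)\le\min(x,2\delta)$,

$$\sum_sT_s\le K,\qquad T_s\le2D.$$

Let $B=\sum_sb_s$ and $\widehat B=\widehat\tau+\sum_sH_s/2$. Then $\widehat B-B=\widehat\tau-\tau+\sum_s\zeta_s$. By Lemma 1,

$$\mathbb E_b(\widehat B-B)^2\le\lambda\,(K/m+\|b\|_0)\quad\text{for all }b\ge0.\tag{3}$$

Suppose now that the $b_s$ are drawn independently from a law $\nu$. Relative to $b=0$, the observed data have likelihood ratio $\prod_sF_s$, where

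$$F_s=\int\ell_{s,a}(T_s)\,d\nu(a),\qquad \ell_{s,a}(x)=\exp\{aY_s(x)-a^2x/2\}.$$

Write $\mathbb E^{(s)}$ for expectation when $b_s=0$ and the other shifts follow $\nu$. Under this law, $Y_s$ is a standard Brownian motion. The time $T_s$ is a bounded stopping time once the other paths and all auxiliary randomness are included in the initial $\sigma$-field.

For a function $\Phi$ of the observed data, $\mathbb E\Phi=\mathbb E^{(s)}[F_s\Phi]$. If $\nu(\{0\})\ge1/2$, then $F_s\ge1/2$, and hence

$$\sum_s\mathbb E^{(s)}T_s\le2K.\tag{4}$$

**The $\log m$ term and the square-root term.** Let $\Lambda=\log(m/\lambda)$. If $\Lambda<1024$, then $\lambda\gtrsim m$ and the theorem holds. Otherwise put $r=(K\Lambda/1024)^{1/2}\ge\sqrt K$. By (3), $\mathbb P_0(\widehat B\ge r)\le e^{-\Lambda}$.

Consider a prior on $b\ge0$ for which the law of the data satisfies $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le\Lambda/8$, and for which $\mathbb P(B\ge2r)\ge1/2$. By data processing,

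$$\Lambda\,\mathbb P(\widehat B\ge r)-\log2\le\Lambda/8.$$

Thus $\mathbb P(\widehat B\ge r)\le1/4$, and the Bayes risk is at least $r^2/4$. Since $\lambda K/m=Ke^{-\Lambda}\le r^2/8$, inequality (3) gives

$$\lambda\ge\frac{r^2}{8\,\mathbb E\|b\|_0}.\tag{5}$$

First take $b_s=4r/K$ for all $s$. The divergence is at most $8r^2/K\le\Lambda/8$, so (5) gives $\lambda\gtrsim\Lambda$.

Next let $a=(8D)^{-1/2}$ and $\varepsilon=4r/(aK)=\sqrt{D\Lambda/(8K)}$. Suppose that $\varepsilon\le1/2$, and let $\nu$ put mass $\varepsilon$ at $a$ and the rest at zero. Write $\chi_s=\mathbb E^{(s)}(\ell_{s,a}(T_s)-1)^2$, which is finite. Itô's isometry and the submartingale property of $(\ell_{s,a}-1)^2$ give

$$\chi_s=a^2\,\mathbb E^{(s)}\!\int_0^{T_s}\ell_{s,a}(x)^2dx\le2a^2\,\mathbb E^{(s)}T_s+2a^2(2D)\chi_s.$$

The last term equals $\chi_s/2$, so $\chi_s\le4a^2\mathbb E^{(s)}T_s$. Using $F\log F\le F(F-1)$, $\mathbb E^{(s)}F_s=1$ and (4),

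$$\mathrm{KL}(\mathbb P\|\mathbb P_0)=\sum_s\mathbb E^{(s)}[F_s\log F_s]\le\varepsilon^2\sum_s\chi_s\le8\varepsilon^2a^2K=\Lambda/8.$$

Also $\varepsilon K=4r/a\ge8$, so Chebyshev's inequality gives $\mathbb P(B\ge2r)\ge1/2$. Now (5) yields $\lambda\ge ra/32\gtrsim\sqrt{K\Lambda/D}$. If instead $\varepsilon>1/2$, then $\sqrt{K\Lambda/D}\le\Lambda\lesssim\lambda$, so the same conclusion holds.

It remains to eliminate $\Lambda$. First, $\log(em)=1+\Lambda+\log\lambda\lesssim\lambda$. Second, put $z=\lambda\sqrt{D/K}\gtrsim\sqrt\Lambda$. Then $Dm^2/K=e^{2\Lambda}z^2$, so

$$\log(e+Dm^2/K)\le2\Lambda+\log(e+z^2)\lesssim z^2.$$

Therefore

$$\lambda\gtrsim\log(em)+\sqrt{(K/D)\log(e+Dm^2/K)}.\tag{6}$$

**The $\log K$ term.** We must still show $\lambda\gtrsim\min\{m,\log K\}$. By (6), we may assume $K\ge256$ and $m\le K^{1/4}$. Set

$$M=\lfloor(\log_2K)/8\rfloor,\qquad \alpha_j=2^{-j}\quad(1\le j\le M),\qquad \gamma=1/(4mM).$$

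Let $\nu$ put mass $\gamma_j\in[\gamma,2\gamma]$ at $\alpha_j$ and the rest at zero. Its nonzero mass is at most $1/(2m)$. Draw the $\gamma_j$ independently with density $(2/\gamma)\sin^2\{\pi(x-\gamma)/\gamma\}$ on $[\gamma,2\gamma]$. This density has Fisher information $4\pi^2/\gamma^2$.

Let $\psi=K\sum_j\gamma_j\alpha_j$ and $\partial=\sum_j\alpha_j^{-1}\,\partial/\partial\gamma_j$, so that $\partial\psi=KM$. The likelihood score in this direction is

$$\sum_sV_s/F_s,\qquad\text{where } V_s=\sum_j\{\ell_{s,\alpha_j}(T_s)-1\}/\alpha_j.$$

Each observation changes only one of the bounded terms $V_s/F_s$. The change is the conditional score of that observation, which is a martingale difference. The terms are therefore orthogonal, and the score has second moment $\sum_s\mathbb E^{(s)}[V_s^2/F_s]$.

Fix $s$ and $(\gamma_j)$, work under $\mathbb E^{(s)}$, and drop $s$ from the notation. Write $\ell_j=\ell_{s,\alpha_j}$. Let $\sigma_j$ be the first time that $Y$ reaches $1/\alpha_j$, and let $I_j=1\{\sigma_j<T\}$. Up to time $\sigma_j$ we have $\ell_j\le e$. Decompose $V=V^{(1)}+V^{(2)}-V^{(3)}$, where

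$$V^{(1)}=\sum_j\frac{\ell_j(T\wedge\sigma_j)-1}{\alpha_j},\qquad V^{(2)}=\sum_j\frac{I_j\ell_j(T)}{\alpha_j},\qquad V^{(3)}=\sum_j\frac{I_j\ell_j(T\wedge\sigma_j)}{\alpha_j}.$$

Let $Y^*=\max_{x\le T}Y(x)$. Geometric summation gives $\sum_jI_j/\alpha_j\le2Y^*$ and $\sum_jI_j/\alpha_j^2\le2(Y^*)^2$. Doob's inequality gives $\mathbb E(Y^*)^2\le4\mathbb ET$. We bound the three terms in turn.

- Itô's isometry and Minkowski's inequality give $\mathbb E(V^{(1)})^2\le e^2M^2\,\mathbb ET$.
- Since $F\ge\gamma\sum_j\ell_j(T)$, Cauchy–Schwarz gives $(V^{(2)})^2/F\le\gamma^{-1}\sum_jI_j\ell_j(T)/\alpha_j^2$. By optional stopping, $\mathbb E[I_j\ell_j(T)]\le e\,\mathbb EI_j$. Hence $\mathbb E[(V^{(2)})^2/F]\le8e\,\mathbb ET/\gamma$.
- Finally, $\mathbb E(V^{(3)})^2\le16e^2\,\mathbb ET$.

By $F\ge1/2$ and (4), the likelihood score has second moment $\lesssim K(M^2+mM)$. The prior score has second moment $4\pi^2\gamma^{-2}\sum_j4^j\lesssim4^Mm^2M^2\le KM^2$.

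The prior density vanishes at its endpoints. Integration by parts therefore shows that $\widehat B-\psi$, multiplied by the sum of the two scores, has expectation $\partial\psi=KM$. By Cauchy–Schwarz,

$$\mathbb E(\widehat B-\psi)^2\gtrsim\frac{KM}{M+m}\gtrsim\frac Km\min\{m,M\}.$$

On the other hand, $\mathbb E\|b\|_0\le K/(2m)$ and $\mathbb E(B-\psi)^2\le K/(2m)$. So (3) gives $\mathbb E(\widehat B-\psi)^2\le4\lambda K/m$. Thus $\lambda\gtrsim\min\{m,M\}$, which together with (6) proves the theorem. ∎

### B.3 Proof of Theorem 2

If $m\le2\rho$, EDO has MSE $mR_0\le2\min\{m,\rho\}\mathrm{MSE}^*(|b|)$. Assume from now on that $m>2\rho$.

We show that the steps of Section 3.2 estimate $\sum_s\theta_s$ with MSE $\lesssim\rho R(b)$. This suffices, because the rescaling in Appendix A does not increase $R(b)$, the treatment arm adds $v\le R_0$, and Lemma 1 applies.

Let $A$ attain the minimum in $R=R(b)$, and write

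$$k=|A|,\qquad\beta=\sum_{s\notin A}|b_s|,\qquad Q=\sum_s\min(b_s^2,h^2),\qquad\Gamma=\{s:|b_s|>h/8\}.$$

Thus $R=K/m+k+\beta^2$.

We first analyze Step 2 as if it never aborted, so that the contexts are independent. Let $\mu_s=H_s-\theta_s=b_s+\eta_s$, where $\eta_s\sim N(0,1/\delta)$. Before trimming, let $X_s=\widehat w_s(H_s-\bar R_s)$. Write $X_s=X_s^0+X_s^1$, where $X^0_s$ is the contribution of a success at $J$ and $X^1_s$ is that of a success below $J$. Define

$$\omega(\mu)=1\{|\mu|>h/4\}\,\big(L+\min\{\rho,\mu^2/h^2\}\big).$$

**Lemma 3** (One context). *Condition on $\mu_s=\mu$ and drop the index $s$. Let $N$ be the depth used in Step 2, excluding the final batch after a success at $J$. Then:*

1. *$\mu-\mathbb EX$ is odd in $\mu$ and has absolute value at most $\min(|\mu|,h)$.*
2. *$\mathbb E(X^0-\mu)^2+\mathbb E(X^1)^2\lesssim e^{-L}+\min(\mu^2,h^2)+\omega(\mu)$.*
3. *$\mathbb E(X^0)^2\lesssim\mu^2+h^2$ and $\mathbb E|X^1|\lesssim|\mu|+h$.*
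4. *$N\lesssim K/\rho$ always, and $\mathbb EN\lesssim1+\omega(\mu)$.*

*Proof.* Let $f_j$ be the probability that test $j$ fails. It is even in $\mu$.

If $|\mu|\le a_j/4$, a round is a hit with probability at most $2e^{-8}$. Surviving $i$ rounds then has probability at most $2^i(2e^{-8})^{i/2}\le16^{-i}$. In particular, the test lasts at most two rounds on average.

If $|\mu|\ge a_j$, a round misses with probability at most $\exp(-32\mu^2/a_j^2)$. Failure at round $i$ needs at least $i/2$ misses, so $f_j\le\sum_{i\ge1}\{2\exp(-16\mu^2/a_j^2)\}^i\le a_j^4/\mu^4$. Consequently

$$f_j\le\min\{1,a_j^4/\mu^4\},\qquad 1-f_j\le16^{-(L+j)}\ \text{ if }|\mu|\le a_j/4.\tag{7}$$

Put $q_j=(1-f_j)\prod_{i>j}f_i$, so that $\sum_jq_j=1-\prod_jf_j$. The search ends with a success at $j$ with probability $p_jq_j$. On that event, $X\sim N(\mu/p_j,1/p_j)$.

*Part 1.* We have $\mu-\mathbb EX=\mu\prod_jf_j$. Apply (7) with $j=0$.

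*Part 2.* First,

$$\mathbb E(X^1)^2=\sum_{j<J}q_j(1+\mu^2/p_j).$$

Since $p_j\ge h^2$ for $j<J$, this is at most $(1+\mu^2/h^2)\sum_jq_j$. When $|\mu|\le h/4$, (7) gives $\sum_jq_j\le e^{-L}$.

For a second bound, use $p_j\ge a_j^2/J$ and $q_j\le f_{j+1}\le16a_j^4/\mu^4$. These give

$$\sum_{j<J}\frac{q_j\mu^2}{p_j}\le J\Big(\sum_{a_j\ge|\mu|}q_j+\sum_{a_j<|\mu|}\frac{16a_j^2}{\mu^2}\Big)\lesssim\rho.$$

Together, the two bounds show $\mathbb E(X^1)^2\lesssim e^{-L}+\omega(\mu)$.

Next, $\mathbb E(X^0-\mu)^2=q_J+f_J\mu^2$. Here $q_J\le e^{-L}+\omega(\mu)$. Since $a_J\le\max(h,2)$, we also have $f_J\mu^2\le\min(\mu^2,a_J^2)\le\min(\mu^2,h^2)+4\omega(\mu)$.

*Part 3.* We have $\mathbb E(X^0)^2=q_J(\mu^2+1)$. If $|\mu|>a_J/4$, then $q_J\le1\le16\mu^2$. Otherwise $q_J\le4^{-J}\le h^2$.

For $j<J$ we have $\sqrt{p_j}\le a_j$, and so

$$\mathbb E|X^1|\le|\mu|+\sum_{j<J}q_ja_j\le5|\mu|+\sum_j16^{-(L+j)}2^jh\le5|\mu|+h.$$

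The middle step separates the terms with $a_j<4|\mu|$ and applies (7) to the rest.

*Part 4.* Always $N\lesssim L/h^2\lesssim K/\rho$. The final batch has expected depth $\sum_jq_j\le1$. Test $j$ is run with probability at most $p_j$, and $\sum_jp_j/a_j^2\le4$.

A test with $a_j\ge4|\mu|$ lasts at most two rounds on average. For any other test, $|\mu|>h/4$ and $j\le\min(\rho,16\mu^2/h^2)$. Such a test lasts at most $L+j\lesssim\omega(\mu)$ rounds. ∎

We now average over the historical noise. Always $\omega\le2\rho$. If $s\notin\Gamma$, then $|\mu_s|>h/4$ implies $|\eta_s|>h/8$ and $|\mu_s|\le2|\eta_s|$. By (2), $\mathbb P(|\eta_s|>h/8)\le2e^{-4L}$ and $\mathbb E\eta_s^4\le h^4$. Cauchy–Schwarz then gives

$$\mathbb E\,\omega(\mu_s)\lesssim e^{-L}+\rho\,1\{s\in\Gamma\}.\tag{8}$$

**Lemma 4** (Trimmed estimator). *Without alarms or aborts, Steps 2 and 3 estimate $\sum_s\theta_s$ with MSE $\lesssim\rho R+kQ$.*

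*Proof.* Let $s^*$ maximize $|X_s^1|$. The estimate is $\sum_sH_s-\sum_sX_s+X^1_{s^*}$. Let $I$ be the complement of $\Gamma\setminus A$. The estimation error is $\sum_s\eta_s-E_1-E_2-E_3$, where

$$E_1=\sum_{s\in I}(X_s-b_s),\qquad E_2=\sum_{s\notin I}(X_s^0-b_s),\qquad E_3=\sum_{s\notin I}X_s^1-X^1_{s^*}.$$

The sum $\sum_s\eta_s$ has variance $K/\delta\le2R$.

*The term $E_1$.* Let $\varphi(\mu)$ be the odd function in Lemma 3(1), so that $b_s-\mathbb EX_s=\mathbb E\varphi(b_s+\eta_s)$. This is at most $h$ in absolute value. If $|b_s|\ge\delta^{-1/2}$, it is also at most $\mathbb E|b_s+\eta_s|\le2|b_s|$. If $|b_s|<\delta^{-1/2}$, use $\mathbb E\varphi(\eta_s)=0$, a change of measure and Cauchy–Schwarz:

$$|\mathbb E\varphi(b_s+\eta_s)|\le\delta^{-1/2}(e^{\delta b_s^2}-1)^{1/2}\le2|b_s|.$$

Hence $|\mathbb EE_1|\le2\sum_s\min(|b_s|,h)\le2(\sqrt{kQ}+\beta)$.

For the variance, Lemma 3(2), (8) and $I\cap\Gamma\subseteq A$ give

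$$\sum_{s\in I}\{\mathbb E(X^0_s-b_s)^2+\mathbb E(X_s^1)^2\}\lesssim K/\delta+Ke^{-L}+Q+\rho k\lesssim\rho R+kQ.\tag{9}$$

The last step uses $Q\le kQ+\beta^2$. By independence, $\mathbb EE_1^2\lesssim\rho R+kQ$.

*The term $E_2$.* For $s\notin I$ we have $\delta^{-1/2}\le h<8|b_s|$. So Lemma 3(3) gives $\mathbb E(X^0_s)^2\lesssim b_s^2$ and $\mathbb E|X_s^1|\lesssim|b_s|$. By Minkowski's inequality, $\mathbb EE_2^2\lesssim\beta^2$.

*The term $E_3$.* Let $\Sigma$ be the sum of $|X_s^1|$ over $s\notin I$ with the largest term omitted. Then

$$\Sigma^2\le\sum_{s\ne s';\ s,s'\notin I}|X_s^1||X^1_{s'}|.$$

Independence gives $\mathbb E\Sigma^2\lesssim\beta^2$. Whether or not $s^*\in I$, we have $|E_3|\le\Sigma+2\max_{s\in I}|X_s^1|$. The second moment of this maximum is bounded by (9). ∎

**Lemma 5** (Budget). *$K\,\mathbb P(\mathrm{abort})\le\rho R$.*

*Proof.* We may assume $R\le K/\rho$. Then $|\Gamma|\le k+8\beta/h\le2K/\rho$. By Lemma 3(4) and (8), there is a universal $C$ such that $\sum_s\mathbb EN_s\le CK$ and $N_s\le CK/\rho$.

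Independence and the inequality $e^x\le1+2x$ on $[0,1]$ give $\mathbb E\exp\{\rho\sum_sN_s/(CK)\}\le e^{2\rho}$. Thus $\sum_sN_s>3CK$ with probability at most $e^{-\rho}\le1/m$. The batches excluded from the $N_s$ have total depth at most $K$. Taking $C_2=3C+1$ gives $K\,\mathbb P(\mathrm{abort})\le K/m\le R$. ∎

**Lemma 6** (Screening). *$K\,\mathbb P(\mathrm{alarm})\lesssim\rho R$ and $Q\,\mathbb P(\text{no alarm})\lesssim\rho$.*

*Proof.* Put $d_u(x)=\mathbb E\min\{(\xi+x)^2,u\}-\mathbb E\min(\xi^2,u)$. We first show that

$$d_u(x)\asymp\min(x^2,u)\quad\text{for }u\ge1.\tag{10}$$

The variable $|\xi+x|$ is stochastically increasing in $|x|$. Both $z^2-\min(z^2,u)$ and $\min(z^2,u)-\min(z^2,1)$ are nondecreasing in $|z|$. Therefore $d_1(x)\le d_u(x)\le\min(x^2,u)$.

The function $d_1$ is smooth, even and increasing in $|x|$, with $d_1''(0)=\mathrm{Cov}\{\min(\xi^2,1),\xi^2\}>0$. So $d_1(x)\gtrsim\min(x^2,1)$, which proves (10) when $\min(x^2,u)\le4$. Otherwise use $d_u(x)\ge\frac12\min(x^2,u)-1$.

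By quantile coupling, there are standard Gaussians $\xi_g$ with $|\xi_g|\le|z_g|$, such that the pairs $(\xi_g,z_g)$ are independent across groups. Write

$$S=S_0+\sum_g\Delta_g,\qquad\Delta_g=\min(z_g^2,u)-\min(\xi_g^2,u)\in[0,u].$$

By (2), $t\le2\delta$, so $1/t+1/\delta\asymp1/t$. Each context is selected with probability $1/t$, and $u\ge L\ge1$. Hence (10) gives $\mathbb ES=\sum_g\mathbb E\Delta_g\asymp Q$. Also $t\le K$, so $GL\le2KL/t\le2Kh^2\lesssim\rho^2$.

The sum $S_0$ has $G$ independent centered terms with universally bounded subexponential norms. Bernstein's inequality [18, Theorem 2.8.1] gives $\mathbb P\{S_0>C(\sqrt{GL}+L)\}\le e^{-L}$ for a universal $C$. For large $C_1$, it follows that

$$\mathbb P(\mathrm{alarm})\le\rho/m+\mathbb P\Big(\sum_g\Delta_g>4\rho\Big).$$

*Case $t=1$.* Here $h\ge1$, so $Q\le h^2k+\beta^2\le h^2R$. By Markov's inequality, the last probability is $\lesssim Q/\rho\lesssim\rho R/K$. No context is selected at random in this case. The Gaussian Poincaré inequality therefore gives

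$$\mathrm{Var}\,S\le4\sum_g\mathbb E\min(z_g^2,u)\lesssim\rho^2+Q.$$

*Case $t\ge2$.* Here $u\le2L\le2\rho$. If $\sum_g\Delta_g>4\rho$, then $\sum_{g\ne g'}\Delta_g\Delta_{g'}\ge8\rho^2$. By independence and Markov's inequality, this event has probability $\lesssim\min(1,Q^2/\rho^2)$. Since $Q\le h^2k+h\beta$,

$$\min(1,Q^2/\rho^2)\lesssim h^2k/\rho+h^2\beta^2/\rho^2\lesssim\rho R/K.$$

Moreover, $\mathrm{Var}\,S\le2\,\mathrm{Var}\,S_0+2u\sum_g\mathbb E\Delta_g\lesssim\rho^2+\rho Q$.

The first claim follows in both cases. If $Q$ exceeds a large multiple of $\rho$, Chebyshev's inequality gives $\mathbb P(\text{no alarm})\lesssim(\rho^2+\rho Q)/Q^2\lesssim\rho/Q$. For smaller $Q$, the second claim is immediate. ∎

Step 1 is independent of Steps 2 and 3. The batches for the EDO fallback are independent of all three steps. By Lemmas 4–6, the MSE for $\sum_s\theta_s$ is at most a constant times

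$$K\,\mathbb P(\mathrm{alarm})+K\,\mathbb P(\mathrm{abort})+(\rho R+kQ)\,\mathbb P(\text{no alarm})\lesssim\rho R.$$

This proves Theorem 2. ∎

### B.4 Proofs of the corollaries

**Corollary 1.** The first claim follows from $\log(em)\le\min\{m,\rho\}\le m$. For the second, put $x=Dm^2/K$ and note that

$$\rho/m=\log(eKm)/m+\sqrt{\log(e+x)/x}.$$

**Corollary 2.** When $D=1$, the term $\log K$ is absorbed by the square root. When $y^2=K/D\le1$, we have

$$y^2\log(e+m^2/y^2)\le\log(e+m^2)+y^2\log(1/y^2)\lesssim\log(em).$$

**Corollary 3.** Here $m=1+\delta$ and $D=\delta$. If $\delta\le K^{1/3}$, then $\rho\ge\sqrt{K/\delta}\ge\delta$, so $\mathcal P\asymp m\asymp\delta$. If $\delta=xK^{1/3}\le K$ with $x\ge1$, then

$$\rho\lesssim\log(eK)+K^{1/3}\sqrt{\log(e+4x^3)/x}\lesssim K^{1/3}.$$

The limit statement follows from Corollary 1. ∎

### B.5 Proof of Proposition 1

EDO has ratio at most $m$. For the lower bound, fix a procedure with ratio $\varrho<\infty$. Take

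$$b=x(1,-1,0,\dots,0)+Z,\qquad Z\sim N(0,VI_K),\qquad\theta=-b,\qquad\vartheta\sim N(0,V),$$

with $Z$ and $\vartheta$ independent. The historical means are then independent of $\theta$, so Lemma 2 applies with $\pi_0=1/V$.

Fix $Z$ and let $x\to\infty$. Start from the constant weight $w_0=1/(1+\delta)$, and add $(1-w_0)\sum_sZ_s/b_1$ to its first coordinate. This removes the bias. The change tends to zero, so the weight eventually lies in $[0,1]^K$, and $\mathrm{MSE}^*(b)\to R_0$.

Since $\mathrm{MSE}^*(b)\le v+K$, dominated convergence gives

$$\varrho R_0\ge\frac{vV}{v+V}+\frac K{1+1/V}.$$

Letting $V\to\infty$ yields $\varrho\ge m$. ∎

## C Limitations

The results assume Gaussian rewards, known variances that are equal across contexts, equally likely contexts, and unrestricted means. They do not cover the heavy-tailed scenarios or the covariate shift studied in [1]. The benchmark is the weight oracle of [1] under the balanced design, and an oracle that also chose its design could have a smaller MSE. The constants are large and have not been optimized, so the procedure establishes an attainable rate and has not been evaluated in practice.
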